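\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{ro}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}_0}

\title{A short proof of the characterization of compound autoregressive conditional specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}: This paper gives a short proof of the theorem of Lu and Sun on pairs of count variables that are compound autoregressive in both directions. Apart from independent pairs, the only such pairs with full support are bivariate Poisson or bivariate negative binomial. We observe that the finite differences of the odds ratio are polynomials whose roots are all known in advance. This identifies the four count distributions of the model, and one formula for the joint generating function then yields the parameter constraints and the converse. The proof is self-contained, treats the two families together, and needs no moment assumption.

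\vspace{1em}
\noindent\textbf{Keywords}: Conditional specification, compound autoregressive model, odds ratio, finite differences.

\section{Introduction}

In this paper, we revisit the compatibility problem for the compound autoregressive model
\begin{equation}\label{model}
X\mid Y=_{(d)}\sum_{i=1}^Y Z_i+\epsilon,\qquad Y\mid X=_{(d)}\sum_{i=1}^X W_i+\eta .
\end{equation}
All variables take values in $\N=\{0,1,2,\dots\}$. The sequences $(Z_i)$ and $(W_i)$ are i.i.d., and independent of $\epsilon$ and $\eta$, respectively. If $F_Z,F_\epsilon,F_W,F_\eta$ denote the probability generating functions (pgf's), then \eqref{model} means that
\begin{equation}\label{pgf}
\E[u^X\mid Y]=F_Z(u)^Y F_\epsilon(u),\qquad \E[v^Y\mid X]=F_W(v)^X F_\eta(v),\qquad u,v\in[0,1].
\end{equation}
A \emph{solution} is a joint distribution with these conditionals, and it has \emph{full support} if it charges every point of $\N^2$. When $Z_i=W_i=0$ almost surely, the model only says that $X$ and $Y$ are independent, with arbitrary margins. We call this model \emph{trivial}.

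\citet[Theorem 2]{LS} found all the solutions with full support and finite moments of all orders. Their proof follows \citet{DGJ}. It expands the log Laplace transforms, inverts their derivatives, and reduces two coupled functional equations to a Riccati equation, for whose solution it refers to \citet{GL21}. The case of equal margins had been studied earlier, in connection with time reversibility [see \citet{GL23}, and \citet{WB} for infinitely divisible processes].

We replace this analysis by an elementary fact: a polynomial of degree at most $k$ that vanishes at $0,1,\dots,k-1$ is a multiple of $x(x-1)\cdots(x-k+1)$. We apply it to the $k$-th difference of the odds ratio of $(X,Y)$, and find that:

\noindent $i)$ the case $k=1$ expresses $F_Z$ in terms of $F_\epsilon$;

\noindent $ii)$ the case $k=2$ then says that $F_\epsilon/F_\epsilon'$ has constant slope, which determines both pgf's;

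\noindent $iii)$ the finiteness of the moments is a conclusion, and need not be assumed.

Section 2 carries out this argument. Section 3 deduces the characterization, compares the proof with earlier ones, and turns to higher dimensions. Section 4 is a brief conclusion. The bivariate result is proved in the main text, and its higher-dimensional consequence in the Appendix.

\section{Preliminaries: the odds ratio of a solution}

Consider a solution with full support, and denote its probability mass function (pmf) by $p(x,y)$. The pmf's of $\epsilon$ and $\eta$ are $g(x)=\Prob(X=x\mid Y=0)$ and $h(y)=\Prob(Y=y\mid X=0)$, so they are positive on $\N$. Since $\Prob(X=0\mid Y=y)=F_Z(0)^y g(0)$, we have $F_Z(0)>0$, and likewise $F_W(0)>0$. Thus
$$
A(u)=\frac{F_Z(u)}{F_Z(0)}-1,\qquad B(v)=\frac{F_W(v)}{F_W(0)}-1
$$
are power series with non-negative coefficients and no constant term.

\begin{lm}\label{key}
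For a solution with full support and each $k\ge1$, there is a constant $\gamma_k$ such that
\begin{equation}\label{identity}
A(u)^kF_\epsilon(u)=\gamma_k u^kF_\epsilon^{(k)}(u),\qquad
B(v)^kF_\eta(v)=\gamma_k v^kF_\eta^{(k)}(v),\qquad u,v\in[0,1).
\end{equation}
\end{lm}

\begin{proof}
The odds ratio can be computed from either conditional distribution:
$$
K(x,y):=\frac{p(x,y)\,p(0,0)}{p(x,0)\,p(0,y)}
=\frac{\Prob(X=x\mid Y=y)}{g(x)F_Z(0)^y}
=\frac{\Prob(Y=y\mid X=x)}{h(y)F_W(0)^x}.
$$
Hence \eqref{pgf} becomes
\begin{align}
\sum_{x\ge0}K(x,y)g(x)u^x&=(1+A(u))^yF_\epsilon(u),\label{row}\\
\sum_{y\ge0}K(x,y)h(y)v^y&=(1+B(v))^xF_\eta(v).\label{col}
\end{align}
As $B(0)=0$, only the terms $j\le y$ of $(1+B)^x=\sum_{j\ge0}\binom{x}{j}B^j$ contribute to the coefficient of $v^y$ in \eqref{col}. So $K(x,y)$ is a polynomial in $x$ of degree at most $y$.

Let $\Delta_x,\Delta_y$ denote forward differences, and put $Q(x)=\Delta_y^kK(x,0)$. This is a linear combination of $K(x,0),\dots,K(x,k)$, hence a polynomial of degree at most $k$. Each application of $\Delta_y$ multiplies the right side of \eqref{row} by $A(u)$, so that
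$$
\sum_{x\ge0}Q(x)g(x)u^x=A(u)^kF_\epsilon(u).
$$
The right side is divisible by $u^k$, so $Q$ vanishes at $0,\dots,k-1$. Therefore
$$
Q(x)=\gamma_k\,x(x-1)\cdots(x-k+1)
$$
for some constant $\gamma_k$, which gives the first identity. Exchanging $X$ and $Y$ gives the second. The constant is the same, because $k!\,\gamma_k=\Delta_x^k\Delta_y^kK(0,0)$ and the two differences commute.
\end{proof}

From now on we write $\bar u=1-u$, $\bar v=1-v$ and, for $s\ge0$,
$$
\phi_0(s)=e^{-s},\qquad \phi_r(s)=(1+rs)^{-1/r}\quad(r>0).
$$
Then $\phi_r(\lambda\bar u)$ is the pgf of a distribution with mean $\lambda$. It is Poisson if $r=0$, and negative binomial (NB) with shape parameter $1/r$ if $r>0$.

\begin{ro}\label{shape}
If a non-trivial model \eqref{model} has a solution with full support, then for some $r\ge0$ and $\lambda_\epsilon,\lambda_\eta>0$ its pgf's have the form
\begin{align}
F_\epsilon(u)&=\phi_r(\lambda_\epsilon\bar u), &
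F_Z(u)&=\frac{1+\theta_2\bar u}{1+\theta_1\bar u}, &
-1<\theta_2<\theta_1&=r\lambda_\epsilon,\label{form1}\\
F_\eta(v)&=\phi_r(\lambda_\eta\bar v), &
F_W(v)&=\frac{1+\theta_4\bar v}{1+\theta_3\bar v}, &
-1<\theta_4<\theta_3&=r\lambda_\eta.\label{form2}
\end{align}
\end{ro}

\begin{proof}
We work on $(0,1)$, where $F_\epsilon$, $F_\eta$ and their derivatives are positive. Since $A$ and $B$ are not both zero, \eqref{identity} shows that $\gamma_1,\gamma_2>0$, and then that $A,B>0$. Eliminating $A$ between the cases $k=1$ and $k=2$ gives $F_\epsilon F_\epsilon''/(F_\epsilon')^2=\gamma_1^2/\gamma_2$. In other words,
$$
\Big(\frac{F_\epsilon}{F_\epsilon'}\Big)'=-r,\qquad\text{where } r=\frac{\gamma_1^2}{\gamma_2}-1 .
$$
By the case $k=1$, the function $F_\epsilon/F_\epsilon'$ equals $\gamma_1u/A(u)$. It therefore has a finite positive limit at $u=1$, which we call $1/\lambda_\epsilon$. Thus
\begin{equation}\label{affine}
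\frac{\gamma_1u}{A(u)}=\frac{F_\epsilon(u)}{F_\epsilon'(u)}=\frac{1+r\lambda_\epsilon\bar u}{\lambda_\epsilon}.
\end{equation}
Here $r\ge0$, because $A(u)/u$ is non-decreasing. Integrating $F_\epsilon'/F_\epsilon$, with $F_\epsilon(1)=1$, we get $F_\epsilon(u)=\phi_r(\lambda_\epsilon\bar u)$.

By \eqref{affine} again, $F_Z=F_Z(0)(1+A)$ is an affine function divided by $1+r\lambda_\epsilon\bar u$. Since $F_Z(1)=1$, it has the form in \eqref{form1}, and $0<F_Z(0)<1$ says that $-1<\theta_2<\theta_1$. The second identity in \eqref{identity} gives \eqref{form2} in the same way, with the same $r$.
\end{proof}

Conversely, all the functions in \eqref{form1}-\eqref{form2} are pgf's. For instance,
$$
\frac{1+\theta_2\bar u}{1+\theta_1\bar u}
=\frac{1+\theta_2}{1+\theta_1}+\frac{\theta_1-\theta_2}{1+\theta_1}\cdot\frac{u}{1+\theta_1\bar u}
$$
is the pgf of a mixture of $0$ and a geometric variable on $\{1,2,\dots\}$, and its mean is $\theta_1-\theta_2$. Our last preliminary is a formula for the joint pgf.

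\begin{lm}\label{joint}
Assume \eqref{form1} and put $\alpha=\theta_1-\theta_2$. If $Y$ has pgf $\phi_r(m\bar v)$ with $m>0$, and $X\mid Y$ is as in \eqref{model}, then
$$
\E[u^Xv^Y]=\phi_r\big((\lambda_\epsilon+\alpha m)\bar u+m\bar v+\theta_2m\,\bar u\bar v\big).
$$
\end{lm}

\begin{proof}
Conditioning on $Y$, we obtain
$$
\E[u^Xv^Y]=F_\epsilon(u)\,\phi_r\big(m(1-vF_Z(u))\big)
=\phi_r(\lambda_\epsilon\bar u)\,
\phi_r\Big(\frac{m(\alpha\bar u+\bar v+\theta_2\bar u\bar v)}{1+r\lambda_\epsilon\bar u}\Big).
$$
It remains to note that $\phi_r(s)\,\phi_r\big(t/(1+rs)\big)=\phi_r(s+t)$ for $s,t\ge0$.
\end{proof}

\section{Characterization of the solutions}

\subsection{The bivariate case}

The following is Theorem 2 of \citet{LS}, in their parameterization and without their moment assumption. The exclusion of the trivial model, which is implicit in their statement, is made explicit.

\begin{thm}\label{main}
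A non-trivial model \eqref{model} has a solution with full support if and only if it belongs to one of two cases.

\vspace{0.5em}
\noindent\textbf{Case} $i)$ The variables $Z_i,W_i$ are Bernoulli with means $\alpha,\beta\in(0,1)$, the variables $\epsilon,\eta$ are Poisson with means $\lambda_\epsilon,\lambda_\eta>0$, and
\begin{equation}\label{c1}
\frac{\alpha}{\lambda_\epsilon(1-\alpha)}=\frac{\beta}{\lambda_\eta(1-\beta)}.
\end{equation}

\noindent\textbf{Case} $ii)$ For some $\delta,\theta_1,\theta_3>0$, $\theta_2\in(-1,\theta_1)$ and $\theta_4\in(-1,\theta_3)$,
\begin{align*}
F_Z(u)&=\frac{1+\theta_2\bar u}{1+\theta_1\bar u}, & F_\epsilon(u)&=(1+\theta_1\bar u)^{-\delta},\\
F_W(v)&=\frac{1+\theta_4\bar v}{1+\theta_3\bar v}, & F_\eta(v)&=(1+\theta_3\bar v)^{-\delta},
\end{align*}
and
\begin{equation}\label{c2}
\theta_4[\theta_1+\theta_3(\theta_1-\theta_2)]=\theta_2[\theta_3+\theta_1(\theta_3-\theta_4)],
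\qquad(\theta_1-\theta_2)(\theta_3-\theta_4)<1 .
\end{equation}
In this case we put $\alpha=\theta_1-\theta_2$, $\beta=\theta_3-\theta_4$, $\lambda_\epsilon=\delta\theta_1$ and $\lambda_\eta=\delta\theta_3$.

\vspace{0.5em}
In both cases the solution is unique, and $Z_i,W_i,\epsilon,\eta,X,Y$ have finite moments of all orders. The conditional and marginal means are
\begin{gather}
\E[X\mid Y]=\alpha Y+\lambda_\epsilon,\qquad \E[Y\mid X]=\beta X+\lambda_\eta,\label{reg}\\
\lambda_X=\frac{\lambda_\epsilon+\alpha\lambda_\eta}{1-\alpha\beta},\qquad
\lambda_Y=\frac{\lambda_\eta+\beta\lambda_\epsilon}{1-\alpha\beta},\label{means}
\end{gather}
and the joint pgf is
\begin{equation}\label{jointpgf}
\E[u^Xv^Y]=
\begin{cases}
\exp(-\lambda_X\bar u-\lambda_Y\bar v+\beta\lambda_X\bar u\bar v)&\text{in Case } i),\\[3pt]
\big[1+(\lambda_X\bar u+\lambda_Y\bar v+\theta_4\lambda_X\bar u\bar v)/\delta\big]^{-\delta}&\text{in Case } ii).
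\end{cases}
\end{equation}
In particular, the margins are Poisson in Case $i)$, and NB with shape parameter $\delta$ in Case $ii)$.
\end{thm}

\begin{proof}
The pgf's of Case $i)$ are \eqref{form1}-\eqref{form2} with $r=0$, $\theta_2=-\alpha$ and $\theta_4=-\beta$. Those of Case $ii)$ are \eqref{form1}-\eqref{form2} with $r=1/\delta$. By Corollary \ref{shape}, we may therefore assume \eqref{form1}-\eqref{form2} throughout. The means of $Z_i,W_i,\epsilon,\eta$ are then $\alpha,\beta,\lambda_\epsilon,\lambda_\eta$, which gives \eqref{reg}. With $\lambda_X,\lambda_Y$ defined by \eqref{means}, clearing denominators shows that both \eqref{c1} and \eqref{c2} can be written as
\begin{equation}\label{c}
\alpha\beta<1\qquad\text{and}\qquad\theta_2\lambda_Y=\theta_4\lambda_X .
\end{equation}
Both conditional pmf's are positive everywhere, so every solution has full support. We have to show that a solution exists exactly when \eqref{c} holds.

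\paragraph{The margins.} Suppose that a solution exists. Computing $p(0,y)$ in two ways gives
$$
\Prob(Y=y)\propto h(y)/F_Z(0)^{y}.
$$
If $r=0$, this is proportional to $t^y/y!$ for some $t>0$. If $r>0$, it is proportional to $\Gamma(\delta+y)t^y/y!$, and summability forces $t<1$. So $Y$ has a finite mean, and its pgf is $\phi_r(\E[Y]\bar v)$. The same holds for $X$. Taking expectations in \eqref{reg}, we get $(1-\alpha\beta)\E[X]=\lambda_\epsilon+\alpha\lambda_\eta>0$, and similarly for $Y$. Hence $\alpha\beta<1$, and the margins must have the pgf's $\phi_r(\lambda_X\bar u)$ and $\phi_r(\lambda_Y\bar v)$.

\paragraph{The joint distribution.} Suppose now only that $\alpha\beta<1$, and note that $\lambda_X=\lambda_\epsilon+\alpha\lambda_Y$ and $\lambda_Y=\lambda_\eta+\beta\lambda_X$. Form one distribution on $\N^2$ from the margin $\phi_r(\lambda_Y\bar v)$ and the conditional $X\mid Y$. Form another from the margin $\phi_r(\lambda_X\bar u)$ and the conditional $Y\mid X$. By Lemma \ref{joint} and symmetry, their pgf's are
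$$
\phi_r(\lambda_X\bar u+\lambda_Y\bar v+\theta_2\lambda_Y\bar u\bar v)
\qquad\text{and}\qquad
\phi_r(\lambda_X\bar u+\lambda_Y\bar v+\theta_4\lambda_X\bar u\bar v).
$$
By the previous paragraph, a solution must equal both distributions. Conversely, if they coincide, they are a solution. They coincide exactly when $\theta_2\lambda_Y=\theta_4\lambda_X$. This proves the criterion \eqref{c}, the uniqueness and \eqref{jointpgf}. Finally, the six univariate pgf's have radii of convergence greater than $1$, so all moments are finite.
\end{proof}

\begin{rem}[Comparison with earlier proofs]
\citet{LS} expand around $u=v=1$, where the coefficients are cumulants whose existence has to be assumed. We work at $u=v=0$, where the factor $A^k$ supplies the $k$ roots needed in Lemma \ref{key}. No inverse functions or functional equations arise, and the role of the Riccati equation is played by the statement that a derivative is constant.

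The most elementary earlier argument that we know is that of \citet[Sections 2.2 and 3]{WB}, for symmetric and infinitely divisible distributions. They also use the terms of orders one and two at the origin. They equate masses of the L\'evy measure, derive a quadratic convolution recurrence for the pmf of $Z_i$, and solve it by induction. Their computation can be adapted to model \eqref{model} by expanding the logarithm of the joint pgf. Lemma \ref{key} makes that expansion, the recurrence and the induction unnecessary.
\end{rem}

\begin{rem}[Origin of the ingredients]
Equating the odds ratios of two conditionals is a form of the standard compatibility criterion [see \citet{AP}]. \citet[Corollary 2 and Theorem 4]{LS} use it for Bernoulli and mixed Bernoulli summands. For Poisson summands, \citet[Appendix A.2.1]{GCH} use the fact that $\Prob(Y=y\mid X=x)/\Prob(Y=0\mid X=x)$ is a polynomial in $x$ for $y=1,2$. The step added here is to take differences and count roots, which works for arbitrary summands.

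The resulting distributions are classical. Those for which $F/F'$ is affine form the family of \citet{Katz}. The bivariate NB distribution in \eqref{jointpgf} goes back to \citet{EG}, and a related classification of natural exponential families is given by \citet{BL}.
\end{rem}

\subsection{The higher-dimensional case}

For $n\ge3$, consider the model
\begin{equation}\label{multi}
\E[u^{X_i}\mid X_j,\ j\ne i]=F_i(u)\prod_{j\ne i}F_{ij}(u)^{X_j},\qquad i=1,\dots,n,
\end{equation}
where $F_i$ and $F_{ij}$ are pgf's, and no $F_{ij}$ is identically $1$. The next result is Theorem 3 and Remark 5 of \citet{LS}, stated with the support condition that their proof uses. We keep their device of fixing a third coordinate at $0$ and then at $1$. Lemma \ref{key} removes the moment assumption and the separate treatment of the Poisson case.

\begin{thm}\label{high}
The distributions with support $\N^n$ that solve a model of the form \eqref{multi} are exactly the Poisson-gamma mixtures
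\begin{equation}\label{nm}
p(x_1,\dots,x_n)\propto\Gamma(\delta+x_1+\dots+x_n)\prod_{i=1}^n\frac{t_i^{x_i}}{x_i!},
\end{equation}
where $\delta,t_1,\dots,t_n>0$ and $t_1+\dots+t_n<1$.
\end{thm}

The proof is given in Appendix \ref{apphigh}.

\section{Conclusion}

We have shown that the characterization of Lu and Sun follows from one property of the odds ratio. One conditional distribution bounds the degree of its differences, and the other prescribes their roots. The first two differences already leave only the Poisson and NB families, whether or not moments are assumed. The argument relies on the summands in \eqref{model} being i.i.d., and we make no claim about the random coefficient and linear conditional expectation models that are also studied by \citet{LS}.

\appendix
\section{Proof of Theorem \ref{high}}\label{apphigh}

Take a solution of \eqref{multi} with support $\N^n$. Given the values of all coordinates but two, the remaining pair is a solution with full support of a non-trivial model \eqref{model}. Fix distinct indices $i,j,l$. Corollary \ref{shape}, applied to $(X_i,X_l)$ with the other coordinates equal to $0$, gives
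$$
F_i(u)=\phi_r(\lambda_i\bar u),\qquad
F_{il}(u)=\frac{1+\theta\bar u}{1+r\lambda_i\bar u},\qquad -1<\theta<r\lambda_i .
$$
The number $r$ is determined by $F_i$ and shared by $F_l$, so it is the same for all indices.

Next, apply Lemma \ref{key} with $k=1$ to $(X_i,X_j)$, once given $X_l=0$ and once given $X_l=1$, any other coordinates being $0$. The role of $F_\epsilon$ is played by $F_i$ and by $F_iF_{il}$, respectively. Thus the non-zero function $F_{ij}/F_{ij}(0)-1$ is a constant multiple both of $uF_i'/F_i$ and of $u(F_i'/F_i+F_{il}'/F_{il})$. It follows that
$$
\frac{F_{il}'(u)/F_{il}(u)}{F_i'(u)/F_i(u)}=\frac{r\lambda_i-\theta}{\lambda_i(1+\theta\bar u)}
$$
is constant on $(0,1)$. Hence $\theta=0$, and so $r>0$.

Put $\delta=1/r$ and $t_i=r\lambda_i/(1+r\lambda_i)$. Since $i$ and $l$ were arbitrary, \eqref{multi} reads
$$
\E[u^{X_i}\mid X_j,\ j\ne i]=(1+r\lambda_i\bar u)^{-\delta-\sum_{j\ne i}X_j}.
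$$
As a function of $x_i$, the corresponding NB pmf is proportional to the right side of \eqref{nm}. The ratio of the two sides of \eqref{nm} therefore depends on no coordinate, and is constant.

Writing the gamma function as an integral, we see that the right side of \eqref{nm} has total mass
$$
\int_0^\infty s^{\delta-1}e^{-(1-t_1-\dots-t_n)s}\,\mathrm{d}s,
$$
which is finite exactly when $t_1+\dots+t_n<1$. The same representation shows that the $X_i$ are conditionally independent and Poisson with means $t_iU$, where $U$ is gamma with shape $\delta$ and rate $1-t_1-\dots-t_n$. Conversely, every pmf \eqref{nm} has the NB conditionals above, which are of the form \eqref{multi}. \qed

\end{document}
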